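\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Superlinear SGD by Step-sizes Alone,\\ and the Exponential Price of Unbiasedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast plain stochastic gradient descent can be on a finite sum when its only freedom is a scalar step-size, chosen before each sample is drawn. We give a tuning-free rule of this kind whose iterates converge almost surely at a doubly exponential rate, without interpolation and without correcting the search direction. We then prove that such acceleration can require exponential time. For linear regression with $N$ whitened Gaussian samples in dimension $d$, no rule of this kind improves on the classical $1/k$ schedule by a factor $1+\varepsilon$ within $(N/d)^{\Omega(d)}$ iterations, even if it knows the data. On the other hand, $N^{O(d)}$ iterations suffice on average to land exactly on the solution, and $3dN$ suffice if the step-size may depend on the current sample.
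\end{abstract}

\section{Introduction}

We study the finite-sum problem and the stochastic gradient descent (SGD) recursion
\begin{equation}\label{eq:sgd}
\min_{x\in\R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\qquad
x_{k+1}=x_k-\lambda_k\nabla f_{\xi_k}(x_k).
\end{equation}
Here $f$ is convex with a minimizer $x^\star$ and $f^\star=f(x^\star)$. The gradients $\nabla f_i$ are locally Lipschitz continuous, and the indices $\xi_k$ are independent and uniform on $\{1,\dots,N\}$.

\subsection{Main contributions}

Aujol, Bigot and Castera \cite{ABC} recently carried the adaptive step-size of Malitsky and Mishchenko \cite{MM} over to \eqref{eq:sgd}. Their method, AdaSGD, measures curvature on the \emph{previous} sample. Hence $\lambda_k$ is fixed before $\xi_k$ is drawn, and the update stays unbiased. For strongly convex losses they obtain the rate $k^{-1/2-\delta}$, where $\delta\in(0,1/2)$ is a decay parameter. They leave aside how the step-sizes ought to decay, and whether an adaptive rule can be faster than optimally tuned SGD.

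We address these questions for the whole class of unbiased step-sizes.
\begin{itemize}
\item \textbf{Unbiased step-sizes can converge superlinearly.} One tuning-free rule, using a single stochastic gradient per iteration, gives
\[
\norm{x_k-x^\star}\le\exp\bigl(-e^{ck}\bigr)\quad\text{for all large }k
\]
almost surely, on every regular convex finite sum whose Hessian and noise at $x^\star$ are non-degenerate. The constant $c$ depends only on $N$ and $d$ (Theorem~\ref{thm:fast}).
\item \textbf{They gain nothing for an exponentially long time.} On typical least-squares problems with condition number one, the $1/k$ schedule is optimal among all unbiased rules, including its leading constant, for $(N/d)^{\Omega(d)}$ iterations (Theorem~\ref{thm:lower}).
\item \textbf{Unbiasedness is the cause.} On the same problems, an unbiased rule reaches $x^\star$ exactly in $N^{O(d)}$ expected iterations, and a biased rule does so in $3dN$ (Theorem~\ref{thm:tight}).
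\end{itemize}

\subsection{Unbiased Step-sizes}

Let $(\F_k)_{k\ge-1}$ be a filtration such that $x_0$ is $\F_{-1}$-measurable, and $\xi_k$ is $\F_k$-measurable and independent of $\F_{k-1}$.

\begin{definition}
A step-size rule is \emph{unbiased} if $\lambda_k$ is $\F_{k-1}$-measurable for all $k$. A \emph{biased} rule may also use $\xi_k$. A stopping time $\tau$ satisfies $\{\tau\le k\}\in\F_{k-1}$ for all $k$.
\end{definition}

Once auxiliary randomness is included in the filtration, this is Assumption~1 of \cite{ABC}, except that we do not require $\lambda_k>0$. The rules we construct have $\lambda_k\ge0$. Our lower bound allows any real step-size, and any amount of side information, such as function values, full gradients or $x^\star$ itself.

\subsection{Related work}

\noindent\textbf{Adaptive step-sizes.}
The words ``biased'' and ``unbiased'' come from \cite{MM}. A step-size that depends on the current sample can distort the mean direction \cite{LO} or the limit point \cite{OLL}, which is why unbiased rules are attractive. They include AdaSGD, delayed AdaGrad \cite{LO}, and every scheduler driven by past losses. For gradient descent without noise, adaptivity has recently been shown to improve on all deterministic schedules \cite{silver}.

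\noindent\textbf{Linear rates on finite sums.}
Constant step-sizes give linear convergence under interpolation or related growth conditions, and essentially require them \cite{CV}. Otherwise, linear rates are usually obtained by correcting the direction, as in SAG and SVRG \cite{SAG,SVRG}. For linear models, SDCA \cite{SDCA} and the extended Kaczmarz method \cite{ZF} move along the sampled feature vector, but with a signed coefficient that depends on the sample. In dimension one, a well-chosen \emph{order} of the samples gives exponential convergence \cite{RLP}. We keep the direction and the independent sampling, and we choose the step-size in advance.

\noindent\textbf{Lower bounds and optimal schedules.}
Much is known about the best schedules fixed before the run \cite{NNV,Ge,Pan,Li,GS}. These results do not cover rules that react to the iterates. Statistical lower bounds \cite{Agarwal} do cover them, but they rely on the distribution being unknown. They therefore do not constrain a rule that has read all of a finite data set. We know of no earlier superlinear rate for unbiased step-sizes in the presence of noise at the optimum, and of no earlier exponential separation between biased and unbiased ones.

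\noindent\textbf{Borrowed tools.}
Our rule uses a nonnegative form of the multisecant idea of Wolfe and Anderson \cite{Wolfe,Anderson}. Negative powers of the distance are classical Lyapunov functions for walks with adaptively chosen steps \cite{PPS}. Lemma~\ref{lem:essential} is a stable form of the uniqueness argument for sparse representations \cite{DE}. The main new device is to average such a Lyapunov function over the subspaces spanned by imaginary future samples.

\subsection{Organisation of the paper}
Section~\ref{sec:design} builds the step-size rule. Section~\ref{sec:conv} states the convergence theorems and the lower bound, and introduces the Lyapunov function behind the latter. The remaining proofs are in the Appendix.

\section{Design of the Method}\label{sec:design}

\subsection{Previous Results}

For $f_i(x)=\frac12\norm{x-a_i}^2$, with gradient variance $\sigma^2>0$, the error $D_k=\norm{x_k-x^\star}^2$ of an unbiased rule satisfies
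\[
\E[D_{k+1}\mid\F_{k-1}]=(1-\lambda_k)^2D_k+\lambda_k^2\sigma^2\ \ge\ \frac{\sigma^2D_k}{\sigma^2+D_k}.
\]
For a fixed schedule one can take expectations before minimizing over $\lambda_k$. This gives the classical bound $1/\E D_k\le 1/\E D_0+k/\sigma^2$.

For an adaptive rule the argument fails, because the right-hand side is concave in $D_k$. Such a rule can profit from steps that usually increase the error but occasionally make it very small.

\subsection{Betting on the next samples}

Write $v_i=\nabla f_i(x^\star)$, so that $\sum_iv_i=0$.

\begin{assumption}\label{ass:reg}
There is a symmetric positive definite matrix $H$ such that $\nabla f(x)=H(x-x^\star)+O(\norm{x-x^\star}^2)$ as $x\to x^\star$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The vectors $v_1,\dots,v_N$ span $\R^d$.
\end{assumption}

Assumption~\ref{ass:noise} says that the noise covariance at $x^\star$ is invertible, and it forces $N>d$. Both assumptions hold for linear, logistic and Poisson regression when a minimizer exists and the features with nonzero residual there span $\R^d$. We need neither global smoothness nor bounded iterates.

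Near $x^\star$, any small displacement is a nonnegative combination of $d$ of the vectors $-v_i$. So there are $d$ step-sizes which would reproduce a Newton step if the next $d$ indices were the right ones. We use these step-sizes without knowing the indices. A lost bet costs a few digits of accuracy, while a won bet doubles their number.

In Algorithm~\ref{alg}, $x$ is the current iterate and a \emph{step} is one iteration of \eqref{eq:sgd}. A \emph{survey} takes steps with $\lambda=0$ until every index has been drawn. It reveals all the $\nabla f_i(x)$, hence $\nabla f(x)$, and its iterations are counted like any others. If a survey finds $\nabla f(x)=0$, all later step-sizes are zero.

\begin{algorithm}[ht]
\caption{SGD with a betting step-size}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$
\For{$n=1,2,\dots$}
\State Survey, and set $t=1$
\While{$\norm{\nabla f(x)}>e^{-2n}$} \Comment{approach phase}
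\State Step with $\lambda=[(t+1)(1+\max_i\norm{\nabla f_i(x)})]^{-1}$
\State Survey, and increase $t$ by one
\EndWhile
\State Set $t=0$
\While{$r:=\norm{\nabla f(x)}\le e^{-n-t}$} \Comment{betting phase}
\For{$j=1,\dots,N^2$} \Comment{probes}
\State Step with $\lambda=r$, and record the index $i_j$ that was drawn
\State Survey, and record the resulting change $q_j$ of $\nabla f(x)$
\EndFor
\State Minimize $\sum_jc_j$ subject to $c\ge0$ and $\nabla f(x)+\sum_jc_jq_j=0$
\If{this is feasible and $\sum_jc_j\le\log(1/r)$}
\State For each $j$ with $c_j>0$, step with $\lambda=rc_j$ \Comment{bets}
\EndIf
\State Survey, and increase $t$ by one
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

We take a basic optimal solution of the linear program, so at most $d$ of the $c_j$ are positive. All step-sizes are unbiased and lie in $[0,1/2]$. The rule uses only the gradients that SGD itself evaluates, together with their indices. A \emph{round} is one pass through the betting loop.

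\begin{lemma}\label{lem:round}
Under Assumptions~\ref{ass:reg} and~\ref{ass:noise}, there are $C,r_0>0$ such that the following holds for any round starting with $0<r\le r_0$. All its iterates satisfy
\[
\norm{x-x^\star}+\norm{\nabla f(x)}\le Cr\log(1/r).
\]
Moreover, with conditional probability at least $p=N^{-d}/2$, it ends with $\norm{\nabla f(x)}\le Cr^2$.
\end{lemma}

\begin{proof}
Take $x^\star=0$. For a unit vector $u$, the function $t\mapsto\inner{\nabla f(tu)}{u}$ is nondecreasing and equals $t\inner{Hu}{u}+O(t^2)$ near zero. Hence $\norm{\nabla f(x)}\ge c\min\{\norm x,1\}$ for some $c>0$, and the round starts at distance $O(r)$ from zero. Its step-sizes sum to at most $N^2r+r\log(1/r)$, and the gradients are bounded near zero. This proves the first claim.

During the probes the iterates are $O(r)$. Probe $j$ therefore moves the iterate by $-rv_{i_j}+O(r^2)$, and
\begin{equation}\label{eq:secant}
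q_j=-rHv_{i_j}+O(r^2).
\end{equation}
The vectors $-Hv_i$ span $\R^d$ and sum to zero. So there is $b>0$ such that $\max_i\inner{-Hv_i}{u}\ge2b$ for all unit $u$.

With probability at least $1-Ne^{-N}\ge1/2$, every index occurs among the $i_j$. Then, for small $r$, we have $\max_j\inner{q_j}{u}\ge br$ for all unit $u$. The convex hull of the $q_j$ thus contains the ball of radius $br$ around zero. The probes end at a point $z$ with $\nabla f(z)=O(r)$, so the linear program is feasible with value $O(1)$, and the bets are placed.

With conditional probability at least $N^{-d}$, each bet $j$ draws the index $i_j$. The round then ends at $x=z-r\sum_jc_jv_{i_j}+O(r^2)$. By \eqref{eq:secant},
\[
Hx=\nabla f(z)+\sum_jc_jq_j+O(r^2)=O(r^2).\qedhere
\]
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Almost sure convergence}

\begin{theorem}\label{thm:fast}
Under Assumptions~\ref{ass:reg} and~\ref{ass:noise}, for every $x_0$, the iterates of Algorithm~\ref{alg} almost surely satisfy
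\[
\norm{x_k-x^\star}\le\exp\left(-\exp\left(\frac{k}{6N^{d+4}}\right)\right)\quad\text{for all large }k.
\]
Consider also the biased variant in which bet $j$ uses $\lambda_k=rc_j\mathbf 1_{\{\xi_k=i_j\}}$ until $i_j$ is drawn. It satisfies the same bound with $N^4$ in place of $N^{d+4}$.
\end{theorem}

The rate does not depend on the conditioning of the problem, although the time at which it sets in does. The step-sizes are almost surely summable, in contrast with the usual requirement $\sum_k\lambda_k=\infty$.

For rules that know the problem, the phenomenon extends to $N\le d$.

\begin{proposition}\label{prop:kalman}
Suppose that Assumption~\ref{ass:reg} holds and that no eigenvector of $H$ is orthogonal to all the $v_i$. Then there is an unbiased rule, depending on the problem and with step-sizes in $[0,1/2]$, such that almost surely $x_k=x^\star$ for all large $k$.
\end{proposition}

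This applies with $N=2$ in any dimension, provided that $H$ has simple eigenvalues and $v_1$ has no zero coordinate in an eigenbasis.

\begin{remark}
Some condition on the noise is needed. Take $f_{1,2}(x)=\frac12\norm{x\pm e_1}^2$ on $\R^2$, with $x_0=e_2$ and step-sizes in $[0,1/2]$. The second coordinate tends to zero only if $\sum_k\lambda_k=\infty$. Near $x^\star=0$ we have $\norm{x_{k+1}-x_k}\ge\lambda_k/2$. So no such rule, biased or not, converges linearly.
\end{remark}

\subsection{Lower bounds in expectation}

We now ask whether a better rule could avoid the exponential dependence on $d$. We use the synthetic regression model of \cite{ABC}, with whitened features.

Let $G\in\R^{N\times d}$ and $y\in\R^N$ have independent standard Gaussian entries. Let $w_1,\dots,w_N$ be the rows of $W=\sqrt{N/d}\,G(G^\top G)^{-1/2}$, and set
\begin{equation}\label{eq:ls}
f_i(x)=\tfrac12(\inner{w_i}{x}-y_i)^2,
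\quad\text{so that}\quad
f(x)=f^\star+\frac{\norm{x-x^\star}^2}{2d}.
\end{equation}
The initial point $x_0$ is an independent standard Gaussian vector. In the next two theorems, expectations are taken with the data fixed, and the rules may depend on the data.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if $Cd\le N\le e^{cd}$, the following holds with probability at least $1-e^{-cd}$ over the data.
\begin{enumerate}
\item[(i)] Let $Cd\le k\le(N/d)^{cd}$. For every unbiased rule with real step-sizes, and every stopping time $\tau$ with $\E\tau\le k$,
\[
\E f(x_\tau)-f^\star\ \ge\ (1-\varepsilon)\frac{d}{k}f^\star .
\]
\item[(ii)] The schedule $\lambda_k=d/(k+2d)$ satisfies, for all $k\ge Cd$,
\[
\E f(x_k)-f^\star\ \le\ (1+\varepsilon)\frac dk f^\star .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tight}
Let $N\ge2d$. For almost all data in \eqref{eq:ls}, there is an unbiased rule with nonnegative step-sizes which reaches $x^\star$ in at most $3dN^{3d}$ iterations in expectation. There is also a biased rule with nonnegative step-sizes which reaches $x^\star$ in at most $3dN$ iterations in expectation.
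\end{theorem}

For instance, when $d^2\le N\le e^{cd}$, the time at which unbiased adaptivity overtakes the $1/k$ schedule is $N^{\Theta(d)}$.

The difficulty in Theorem~\ref{thm:lower} is that distance to $x^\star$ does not measure progress. A point on the line $x^\star+\R w_i$ may be far from $x^\star$ and still be one lucky draw away from it. We therefore give the rule credit, in advance, for everything it could do with $s$ further samples.

For a set or tuple $S$ of indices, let $V_S=\operatorname{span}\{w_j:j\in S\}$. For $a>0$, define
\begin{equation}\label{eq:Z}
B_S(x)=a+\dist(x-x^\star,V_S)^2,
\qquad
Z(x)=\E_S\left[\frac1{B_S(x)}\right],
\end{equation}
where $S=(j_1,\dots,j_s)$ consists of independent uniform indices. From now on,
\[
\eta=\varepsilon/100,\qquad s=\lfloor\eta d/4\rfloor,\qquad K=N/d.
\]

\begin{proposition}\label{prop:lyap}
There is $c_1>0$, depending only on $\eta$, such that the following holds in the setting and with the probability of Theorem~\ref{thm:lower}. For all $a>0$, $x\in\R^d$ and $\lambda\in\R$,
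\[
\frac1N\sum_{i=1}^NZ\bigl(x-\lambda\nabla f_i(x)\bigr)\le Z(x)+\frac{1}{2(1-36\eta)f^\star d^2}+\frac{K^{-c_1d}}{a}.
\]
\end{proposition}

The second term on the right matches the progress of the $1/k$ schedule. The third bounds everything that betting can add.

\section{Conclusion}

On finite sums, an unbiased scalar step-size is enough for superlinear convergence. Yet on the best-conditioned regression problems it cannot improve on a fixed schedule for an exponentially long time. On such problems the practical value of an unbiased adaptive rule lies in removing tuning, which is the goal of \cite{ABC}. Going faster in polynomial time requires a step-size that sees the current sample, or a change to the recursion.

Algorithm~\ref{alg} is not intended for practical use, and we do not bound the time at which its asymptotic rate begins. The lower bound is proved for whitened features and one sample per iteration. Extending it to general covariances, and finding the exact constant in the exponent, remain open.

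\appendix

\section{Properties of the Random Data}\label{app:data}

In the proof of Theorem~\ref{thm:lower}, we first take $C$ large and then $c$ small, both depending only on $\eta$. The condition $Cd\le N\le e^{cd}$ then makes $K$, $d$ and $d/\log N$ as large as we need. Set
\[
\gamma=K^{-1/8},\qquad \psi(\theta)=50\,\theta\log(e/\theta).
\]
The function $\psi$ is increasing on $(0,1]$ and tends to zero at zero.

\begin{lemma}\label{lem:data}
With probability at least $1-e^{-cd}$, the following hold.
\begin{enumerate}
\item[(P1)] $\norm{w_i}^2\le1+\eta$ for all $i$, and $1/4\le f^\star\le f(0)\le1$.
\item[(P2)] If $\rho$ is in the column space of $[W,y]$ and $\max\{|I|,d\}\le\theta N\le N$, then $\sum_{i\in I}\rho_i^2\le\psi(\theta)\norm\rho^2$.
\item[(P3)] If $|S|\le s$, at most $d$ indices $i\notin S$ have $\dist(w_i,V_S)^2<1-\eta$.
\item[(P4)] If $|S|\le2s+1$ and $i\notin S$, then $\dist(w_i,V_S)\ge\gamma$.
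\end{enumerate}
\end{lemma}

\begin{proof}
We use standard Gaussian estimates. For an $m\times n$ standard Gaussian matrix, the largest singular value exceeds $\sqrt m+\sqrt n+t$ with probability at most $e^{-t^2/2}$. If $m\ge n$, the smallest is below $\sqrt m-\sqrt n-t$ with probability at most $e^{-t^2/2}$ \cite{DS}. For $0<t<1$, Chernoff's inequality gives
\[
\Prob(|\chi_n^2-n|\ge tn)\le2e^{-nt^2/8},\qquad \Prob(\chi^2_n\le tn)\le(et)^{n/2}.
\]
Except with probability $2e^{-d/2}$, the singular values of $[G,y]$, and hence those of $G$, lie within $3\sqrt d$ of $\sqrt N$. This gives the bounds on $f^\star$ and $f(0)$. It also gives $w_i=Mg_i/\sqrt d$, where the $g_i$ are the rows of $G$ and the singular values of $M$ lie within $\eta/10$ of one. Property (P1) now follows from a union bound on the $\norm{g_i}^2$.

For (P2), fix a set of $m\ge d$ rows of $[G,y]$. The corresponding submatrix has norm at most $5\sqrt{m\log(eN/m)}$, except with probability $(eN/m)^{-2m}$. There are at most $(eN/m)^m$ such sets, so the total failure probability is at most $\sum_{m\ge d}e^{-m}$. Since the smallest singular value of $[G,y]$ is at least $\sqrt{N/2}$, we obtain (P2).

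Given $(g_j)_{j\in S}$, the squared distances from the other rows to their span are independent $\chi^2_{d-|S|}$ variables. For $|S|\le s$, each is below $(1-\eta/2)d$ with probability at most $2e^{-\eta^2d/256}$. The probability that this happens to $d$ rows for some $S$ is at most $N^{2d}(2e^{-\eta^2d/256})^d\le e^{-d}$. Applying $M/\sqrt d$ gives (P3).

For (P4) it suffices to treat $|S|=2s+1$. Each squared distance is below $2\gamma^2d$ with probability at most
\[
(4e\gamma^2)^{d/4}=(4e)^{d/4}K^{-d/16}.
\]
Since $2s+2\le\eta d$, the number of pairs $(S,i)$ is at most $d(eK/\eta)^{\eta d}\le de^dK^{d/100}$. The product is at most $e^{-d}$ for large $K$. Applying $M/\sqrt d$ gives (P4).
\end{proof}

\section{Missing Proofs}

\subsection{Proof of almost sure convergence}

We use the following case of the Robbins--Siegmund theorem \cite{RS}. Suppose that $X_t,Y_t\ge0$ are adapted to $(\mathcal G_t)$ and that $\E[X_{t+1}\mid\mathcal G_t]\le X_t-Y_t+\beta_t$, where $\beta_t\ge0$ is deterministic and summable. Then, almost surely, $X_t$ converges and $\sum_tY_t<\infty$.

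\begin{proof}[Proof of Theorem~\ref{thm:fast}]
\emph{Every approach phase ends.} By convexity, the $t$-th non-survey step $x\to x'$ of such a phase satisfies, conditionally on the past,
\[
\E\norm{x'-x^\star}^2\le\norm{x-x^\star}^2-2\lambda(f(x)-f^\star)+(t+1)^{-2}.
\]
If these steps are continued indefinitely, then almost surely the iterates are bounded and the terms $\lambda(f(x)-f^\star)$ are summable. Boundedness implies that the step-sizes have infinite sum. So a subsequence converges to a minimizer, and the exit condition is met in finite time.

\emph{Some betting phase never ends.} Let $u_t=\log(1/r)$ at the start of round $t$ of betting phase $n$, with $u_t=\infty$ once $r=0$. When $u_t$ is large, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:u}
u_{t+1}\ge u_t-\log u_t-\log C,
\end{equation}
and the event $A_t=\{u_{t+1}\ge2u_t-\log C\}$ has conditional probability at least $p$. Hence there is $n_0\ge3/p$ such that the conditional expectation of $1/u_{t+1}$ is at most $(1-p/3)/u_t$ whenever $u_t\ge n_0$.

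Let $n\ge n_0$. While the phase lasts, $u_t\ge n+t\ge n_0$. Since $(1+1/n)(1-p/3)\le1$, the process $(n+t)/u_t$, stopped at the end of the phase, is a nonnegative supermartingale. It starts at a value at most $1/2$, and the phase ends only if it exceeds one. By the maximal inequality, the phase ends with conditional probability at most $1/2$. Therefore, almost surely, some betting phase never ends.

\emph{The rate.} We may assume that no survey finds $\nabla f(x)=0$. In the last phase $u_t\ge n+t\to\infty$, so \eqref{eq:u} gives
\[
\log u_{t+1}-\log u_t\ge\mathbf 1_{A_t}\log2-o(1).
\]
Apply the strong law for bounded martingale differences to the sequence of all rounds of the algorithm. It yields $\liminf_t(\log u_t)/t\ge p\log2$.

Survey lengths are independent and identically distributed, with mean at most $N^2$. The long-run number of iterations per round is thus at most
\[
(N^2+1)N^2+N^2+d\le2N^4.
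\]
By Lemma~\ref{lem:round}, every iterate of round $t$ satisfies $\norm{x-x^\star}\le Cu_te^{-u_t}$. Consequently
\[
\liminf_{k\to\infty}\frac1k\log\log\frac1{\norm{x_k-x^\star}}\ge\frac{p\log2}{2N^4}>\frac1{6N^{d+4}}.
\]

In the biased variant every bet draws its intended index, so Lemma~\ref{lem:round} holds with $p=1/2$. The bets of a round take at most $dN\le N^2$ iterations on average, and the bound $2N^4$ still holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kalman}]
We follow the classical Gramian argument for local controllability. Take $x^\star=0$, and set
\[
\Sigma=\frac1N\sum_iv_iv_i^\top,\qquad \Gamma=\int_0^1e^{-tH}\Sigma e^{-tH}\,dt.
\]
The kernel of $\Gamma$ is invariant under $H$ and orthogonal to all the $v_i$. By hypothesis it is trivial.

For $\zeta\in\R^d$, let $b_i(t)=1+\inner{v_i}{e^{-(1-t)H}\zeta}$ and consider
\[
\dot X=-\frac1N\sum_ib_i(t)\nabla f_i(X),\qquad X(0)=x.
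\]
If $\norm x,\norm\zeta\le R$ and $R$ is small, then $b_i\in[0,2]$ and $X=O(R)$ on $[0,1]$. Thus $\dot X=-HX-\Sigma e^{-(1-t)H}\zeta+O(R^2)$, which gives
\[
X(1)=e^{-H}x-\Gamma\zeta+O(R^2).
\]

Now make $m$ passes through the indices $1,\dots,N$, using the step-size $b_i(l/m)/(mN)$ for index $i$ in pass $l=0,\dots,m-1$. Each pass is an Euler step up to $O(m^{-2})$. So the endpoint $X_m(x,\zeta)$, which is continuous in $(x,\zeta)$, converges uniformly to $X(1)$.

Fix $R$ small, then $m$ large, then $R'>0$ small. For $\norm x\le R'$, the map $\zeta\mapsto\zeta+\Gamma^{-1}X_m(x,\zeta)$ sends the closed ball of radius $R$ into itself. By Brouwer's theorem, $X_m(x,\zeta)=0$ for some $\zeta$ in this ball. We select the lexicographically first one.

The rule runs approach steps until $\norm x\le R'$, which takes finite time as shown above. It then plays these $mN$ step-sizes. With probability at least $N^{-mN}$ it lands on zero, and it then sets all later step-sizes to zero. Otherwise it starts again.
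\end{proof}

\subsection{Growth of the Lyapunov function}

We prove Proposition~\ref{prop:lyap} for any data satisfying (P1)--(P4). Fix $a$, $x$ and $\lambda$, and write $B_S=B_S(x)$. Let
\[
\rho_i=\inner{w_i}{x}-y_i,\qquad x^i=x-\lambda\rho_iw_i,\qquad \omega=\gamma^2/10=K^{-1/4}/10.
\]
Choose $\theta_0\in(0,1)$ with $\psi(\theta_0)<1/2$, and $\Lambda_0\in(0,\eta)$ with $51\psi(\Lambda_0/\eta)\le\eta$. Set
\[
b=\min\{\eta,\theta_0/10\},\qquad
\varphi(B)=\frac1B\min\left\{\frac{2\lambda^2f(x)}{B},\Lambda_0\right\}.
\]
The constants $\theta_0,\Lambda_0,b$ do not depend on $K$ or $d$. The function $\varphi$ is nonincreasing, and $\varphi(tB)\le\varphi(B)/t^2$ for $0<t\le1$.

We say that $i$ \emph{wins} against $S$ if $B_S(x^i)\le\omega B_S$. The first lemma shows that the other indices make no more than ordinary progress, with a margin $b\varphi(B_S)$ to spare. This margin will pay for the wins.

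\begin{lemma}\label{lem:ordinary}
If $|S|\le s$, then
\begin{align}
\frac1N\sum_{i\text{ not winning}}\frac1{B_S(x^i)}&\le\frac1{B_S}+\frac1{2(1-36\eta)f^\star d^2}-b\varphi(B_S),\label{eq:ordinary}\\
\frac1N\sum_{i:\,B_{S\cup\{i\}}>\omega B_S}\varphi(B_{S\cup\{i\}})&\le5\varphi(B_S).\label{eq:compare}
\end{align}
\end{lemma}

\begin{proof}
Write $B=B_S$, and let $z$ be the projection of $x-x^\star$ on $V_S^\perp$. Define
\[
\kappa_i=\frac{\inner z{w_i}}{\sqrt B},\quad
\beta_i=\dist(w_i,V_S)^2,\quad
\delta_i=\frac{\lambda\rho_i}{\sqrt B},\quad
\Lambda=\frac1N\sum_i\delta_i^2=\frac{2\lambda^2f(x)}B.
\]
Then $\kappa_i^2\le\beta_i\le2$, and
\[
B_S(x^i)/B=1+D_i,\qquad D_i=-2\kappa_i\delta_i+\beta_i\delta_i^2.
\]
Since $W^\top W=KI$ and $\nabla f(x)=(x-x^\star)/d$,
\begin{equation}\label{eq:means}
\frac1N\sum_i\kappa_i^2\le\frac1d,
\qquad
\frac1N\sum_i\kappa_i\delta_i=\frac{\lambda\norm z^2}{dB}\le\frac{|\lambda|}d.
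\end{equation}

\emph{Exceptional indices.} Let $I=\{i:\beta_i<1-\eta\text{ or }\kappa_i^2>\eta\}$. By (P2), any $d$ of the $\kappa_i^2$ sum to at most $K\psi(1/K)=50\log(eK)<\eta d$. Together with (P3), this gives $|I|\le s+2d\le3d$.

For $i\notin I$, the inequality $2|\kappa_i\delta_i|\le4\kappa_i^2+\delta_i^2/4$ gives
\begin{equation}\label{eq:regular}
1+D_i\ge1-4\kappa_i^2+\delta_i^2/2\ge1/2.
\end{equation}
Thus $i$ does not win. Moreover \eqref{eq:regular} holds for every real value of $\delta_i$, so $B_{S\cup\{i\}}\ge B/2$. The left side of \eqref{eq:compare} is therefore at most $(4+3/(K\omega^2))\varphi(B)$. This proves \eqref{eq:compare} for large $K$.

Put $R_i=0$ if $i$ wins and $R_i=1/(1+D_i)$ otherwise. Let $\bar R$ be the mean of the $R_i$, so that the left side of \eqref{eq:ordinary} is $\bar R/B$.

\emph{Case 1: $\Lambda\le\Lambda_0$.} We use the identity $1/(1+D)=1-D+D^2/(1+D)$. If $i\notin I$ and $\delta_i^2\le\eta$, then $|D_i|\le4\sqrt\eta|\delta_i|$, and hence
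\[
R_i\le1+2\kappa_i\delta_i-(1-33\eta)\delta_i^2.
\]
For any $i$ and any $t\in(0,1]$ with $1+D_i\ge t$, we also have
\begin{equation}\label{eq:crude}
\frac1{1+D_i}\le1+2\kappa_i\delta_i+\frac{25\delta_i^2}{t}.
\end{equation}
Indeed, if $|\delta_i|\le1$ then $|D_i|\le5|\delta_i|$, and the identity applies. If $|\delta_i|>1$, the right side is at least $1/t$. The right side is always nonnegative, so it also bounds $R_i$ when $i$ wins.

Use \eqref{eq:crude} with $t=\omega$ on $I$. Use it with $t=1/2$ on the other indices having $\delta_i^2>\eta$, which number at most $N\Lambda_0/\eta$. By \eqref{eq:means} and (P2),
\begin{align*}
\bar R&\le1+\frac{2|\lambda|}d-(1-33\eta)\Lambda+51\psi(\Lambda_0/\eta)\Lambda+\frac{26}\omega\psi(3/K)\Lambda\\
&\le1+\frac{2|\lambda|}d-(1-35\eta)\Lambda.
\end{align*}
Divide by $B$ and set aside the term $-\eta\Lambda/B\le-b\varphi(B)$. With $u=|\lambda|/B$, the remaining increment is
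\[
\frac{2u}d-2(1-36\eta)f(x)u^2\le\frac1{2(1-36\eta)f^\star d^2}.
\]
This proves \eqref{eq:ordinary} in this case.

\emph{Case 2: $\Lambda>\Lambda_0$.} The indices with $\delta_i^2\ge\Lambda/2$ carry at least half of $\sum_i\delta_i^2$. By (P2), there are at least $\theta_0N$ of them. Each satisfies $(1+\delta_i^2/2)^{-1}\le1-\Lambda_0/5$.

Outside $I$, inequality \eqref{eq:regular} gives $R_i\le(1+\delta_i^2/2)^{-1}+8\kappa_i^2$. On $I$ we have $R_i\le1/\omega$. Hence
\[
\bar R\le1-\frac{\theta_0\Lambda_0}5+\frac8d+\frac3{K\omega}\le1-b\Lambda_0.
\]
Since $\varphi(B)=\Lambda_0/B$, this again proves \eqref{eq:ordinary}.
\end{proof}

We now treat the real sample and the $s$ imaginary ones symmetrically. Let $U=(j_0,\dots,j_s)$ consist of independent uniform indices, and let $U_l$ be $U$ with position $l$ removed. Position $l$ is \emph{essential} if $B_U\le\omega B_{U_l}$. Let $\nu$ be the fraction of essential positions.

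\begin{lemma}\label{lem:essential}
Essential positions carry distinct indices. Moreover, the event $\mathcal E=\{\nu>b\Lambda_0/10\}$ has probability at most $K^{-c_1d}$, where $c_1>0$ depends only on $\eta$.
\end{lemma}

\begin{proof}
If $j_l$ occurs in $U_l$, then $B_{U_l}=B_U$ and $l$ is not essential. This proves the first claim.

Let $S^*$ minimize $\dist(x-x^\star,V_{S^*})$ among sets of at most $s+1$ indices. This set does not depend on $U$. We show that it contains the index of every essential position.

Suppose that $j_l\notin S^*\cup U_l$. Write
\[
x-x^\star=tw_{j_l}+v+e,\qquad t\in\R,\quad v\in V_{U_l},\quad e\perp V_U.
\]
The vector $x-x^\star$ is also within $\norm e$ of $V_{S^*}$. So $tw_{j_l}$ is within $2\norm e$ of $V_{S^*\cup U_l}$, and (P4) gives $|t|\gamma\le2\norm e$. It follows that
\[
B_{U_l}\le B_U+2t^2\le9B_U/\gamma^2<B_U/\omega,
\]
and $l$ is not essential.

The $j_l$ fall in $S^*$ independently, each with probability at most $1/K$. A union bound over sets of positions gives
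\[
\Prob(\mathcal E)\le2^{s+1}K^{-(s+1)b\Lambda_0/10}.
\]
Since $s+1\ge\eta d/4$, the claim holds for large $K$ with $c_1=\eta b\Lambda_0/80$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lyap}]
Regard $j_0$ as the real sample and $U_0$ as the tuple $S$ in \eqref{eq:Z}. Averaging \eqref{eq:compare} and using exchangeability of the positions gives
\[
\E[(1-\nu)\varphi(B_U)]\le5\,\E\varphi(B_S).
\]
Outside $\mathcal E$ we have $\nu\le1/2$, so
\begin{equation}\label{eq:self}
\E[\mathbf 1_{\mathcal E^c}\varphi(B_U)]\le10\,\E\varphi(B_S).
\end{equation}

Let $\nu'$ be the fraction of positions $l$ such that $j_l$ wins against $U_l$. A step with index $j_l$ moves within $V_U$, so $B_{U_l}(x^{j_l})\ge B_U$. Winning positions are therefore essential, and $\nu'\le\nu$. By exchangeability again, the contribution of the wins satisfies
\begin{equation}\label{eq:wins}
\E\left[\frac{\mathbf 1_{\{j_0\text{ wins against }S\}}}{B_S(x^{j_0})}\right]\le\E\left[\frac{\nu'}{B_U}\right].
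\end{equation}

The function $\sqrt{B_{U_l}(\cdot)}$ is $1$-Lipschitz. A winning position must thus have
\[
\lambda^2\rho_{j_l}^2\ge B_{U_l}/4\ge B_U/(4\omega).
\]
Sum this over the winning positions. Their indices are distinct and number at most $d$, so (P2) applies and gives
\[
\nu'\le\frac{4\omega N\psi(1/K)}{s+1}\cdot\frac{2\lambda^2f(x)}{B_U}
\le\frac{800\,\omega\log(eK)}\eta\cdot\frac{2\lambda^2f(x)}{B_U}
\le\frac b{10}\cdot\frac{2\lambda^2f(x)}{B_U}.
\]
Outside $\mathcal E$ we also have $\nu'\le b\Lambda_0/10$, and hence $\nu'/B_U\le b\varphi(B_U)/10$. On $\mathcal E$ we use $\nu'/B_U\le1/a$.

By \eqref{eq:self} and Lemma~\ref{lem:essential}, the quantity \eqref{eq:wins} is at most $b\,\E\varphi(B_S)+K^{-c_1d}/a$. Add to it the average of \eqref{eq:ordinary} over $S$. The terms in $\varphi$ cancel, which proves the proposition.
\end{proof}

\subsection{Proof of the bounds in expectation}

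\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work on the event of Lemma~\ref{lem:data}. Define the relative error
\[
e(x)=\frac{f(x)-f^\star}{f^\star}=\frac{\norm{x-x^\star}^2}{2df^\star}.
\]

(i) Take $a=2df^\star\alpha$ with $\alpha=\eta d/k$. Then $2df^\star Z(x)\ge1/(\alpha+e(x))$. For each $S$, the variable $\dist(x_0-x^\star,V_S)^2$ stochastically dominates $\chi^2_{d-s}$. Therefore $\E Z(x_0)\le1/(d-s-2)\le2/d$.

Because the rule is unbiased, Proposition~\ref{prop:lyap} bounds the conditional increment of $Z$ at every iteration. The function $Z$ is bounded and $\E\tau\le k$. Optional stopping and Jensen's inequality give
\[
\frac1{\alpha+\E e(x_\tau)}\le4+\frac{k}{(1-36\eta)d}+\frac{kK^{-c_1d}}\alpha.
\]
If $4d/\eta\le k\le\eta^2K^{c_1d}$, the right side is at most $k/((1-38\eta)d)$. This range contains $[Cd,K^{cd}]$ for our choice of constants. Hence $\E e(x_\tau)\ge(1-39\eta)d/k$, which proves (i).

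(ii) Let $m_k=\E e(x_k)$ and $t=k+2d$. By (P1), the mean of $\norm{\nabla f_i(x)}^2$ is at most $2(1+\eta)f(x)$. Expanding the squared distance yields
\begin{equation}\label{eq:schedule}
m_{k+1}\le\left(1-\frac2t\right)m_k+\frac{(1+\eta)d}{t^2}(1+m_k).
\end{equation}
We have $\E f(x_0)=f(0)+1/2$, so $m_0\le5$. Since $(1+\eta)d/t\le0.51$, induction gives $m_k\le10d/t$. Insert this in the last term of \eqref{eq:schedule}, multiply by $t(t-1)$, and sum over the iterations. We get
\[
(t-1)(t-2)m_k\le20d^2+(1+\eta)d\bigl(k+10d\log(t/d)\bigr).
\]
Thus $m_k\le(1+2\eta)d/k$ for $k\ge Cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Write $\rho_i(x)=\inner{w_i}x-y_i$. Almost surely, any $d$ of the $w_i$ are linearly independent, at most $d$ residuals vanish at any point, and no residual vanishes at $x^\star$. We first show that from every $x$, some sequence of $3d$ indices and nonnegative step-sizes leads to $x^\star$.

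A step with index $i$ moves along $w_i$ and multiplies $\rho_i$ by $1-\lambda\norm{w_i}^2$. This factor can be any number in $(-\infty,1]$, and every real number is a product of two such factors. So if $\rho_i(x)\ne0$, two steps with index $i$ reach any point of $x+\R w_i$.

Starting from $x^\star+\sum_{j=1}^dc_jw_j$, we can therefore remove the $d$ terms one at a time in $2d$ steps, provided that
\[
\rho_j\Bigl(x^\star+\sum_{l=j}^dc_lw_l\Bigr)\ne0\qquad\text{for }j=1,\dots,d.
\]
Each left side is affine in $c$ and nonzero at $c=0$. The condition thus holds on a dense open set of starting points.

From an arbitrary $x$, choose $d$ indices with nonzero residual, which is possible as $N\ge2d$. One small positive step with each of them reaches a set with nonempty interior. This set meets the dense set above, which proves the claim. The plan can be chosen measurably, by taking the first admissible choice of these $d$ indices and of rational step-sizes in a fixed enumeration.

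The unbiased rule plays the $3d$ planned step-sizes, and makes a new plan if it has not reached $x^\star$. Each attempt succeeds with conditional probability at least $N^{-3d}$, which gives the bound $3dN^{3d}$. The biased rule uses step-size zero until the next planned index is drawn. Each of its $3d$ planned steps then takes $N$ iterations on average.
\end{proof}

\end{document}
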